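# The Price of Ignoring Gradient Correlations: Tight Rates for Learning Coordinate-wise Step Sizes in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** FlexGrad was proposed on the premise that AdaGrad-type step sizes lose something by ignoring correlations between gradients. We prove this premise and determine the loss. Consider a convex Lipschitz objective with a minimizer in a known compact set, and with subgradient entries in $\{-1,0,1\}$. Let $B/\sqrt n$ be the guarantee of the subgradient method with the best fixed diagonal preconditioner. We study methods that combine gradients linearly after rescaling them by functions of their magnitudes, and whose iterates stay within $\mathrm{poly}(n)$ times the radius of the set. Their optimal worst-case error, over all sets and dimensions, is $\Theta(Bn^{-1/4})$. Ignoring correlations therefore squares the number of iterations, whatever momentum and global learning rates are used. If step sizes may also use products of up to $2\ell-2$ gradients within a coordinate, the optimal error becomes $\Theta_\ell(Bn^{-\ell/(2\ell+2)})$. All upper bounds come from one restarted family of FlexGrad-type methods. In this family, the FlexGrad ratio gives $O(Bn^{-3/10})$ and a ratio of logarithmic order gives $O(B\log n/\sqrt n)$. Finally, if the nonzero magnitudes in a coordinate may vary by a factor $\rho\le\sqrt n$, the optimal error of all first-order methods with bounded queries is $B\sqrt{\rho/n}$, up to a factor $O(\log n)$.

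## 1 Introduction

The purpose of an adaptive gradient method is to find good coordinate-wise step sizes while it optimizes. Write $s_j$ for the sum of the past gradients in coordinate $j$, and $v_j$ for the sum of their squares. AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010) and FlexGrad (Barros et al., 2026) use, respectively,

$$\gamma_j=\frac{D_j}{\sqrt{v_j}}\qquad\text{and}\qquad\gamma_j=\frac{D_j|s_j|}{v_j}.$$

The first rule is unchanged when gradients change sign, so it cannot tell a persistent direction from an oscillating one. Barros et al. argue that this blindness is a limitation. Their theorems show that FlexGrad keeps the worst-case rate of AdaGrad, but not that anything is gained. We ask whether correlations are *needed* to do what AdaGrad was designed to do, namely to compete with the best fixed step sizes.

Let $f:\mathbb R^d\to\mathbb R$ be convex and Lipschitz, let $x_0=0$, and let a known compact set $K$ contain a minimizer. With $\|x\|_h^2=\sum_jh_jx_j^2$, define

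$$B=\inf_{h\in(0,\infty)^d}\ \max_{u\in K}\|u\|_h\cdot\sup_{x,\ g\in\partial f(x)}\|g\|_{1/h}.\tag{1}$$

The subgradient method with the best step sizes $\gamma_j\propto1/h_j$ has the classical guarantee $B/\sqrt n$. It reaches accuracy $\varepsilon$ in $N=B^2/\varepsilon^2$ iterations, but the best $h$ depends on the unknown $f$.

The table shows what can be achieved without knowing $h$. The rates are worst cases over $d$, $K$ and $f$, for subgradient entries in $\{-1,0,1\}$. The lower bounds assume bounded iterates, and Definition 1 gives the precise classes of methods.

| A coordinate's step size uses | Error | Iterations |
|---|---|---|
| gradient magnitudes only | $\Theta(Bn^{-1/4})$ | $\Theta(N^2)$ |
| the FlexGrad ratio, within Algorithm 1 | $O(Bn^{-3/10})$ | $O(N^{5/3})$ |
| products of two gradients | $\Theta(Bn^{-1/3})$ | $\Theta(N^{3/2})$ |
| products of up to $2\ell-2$ gradients | $\Theta_\ell(Bn^{-\ell/(2\ell+2)})$ | $\Theta_\ell(N^{1+1/\ell})$ |
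| anything | $\widetilde\Theta(Bn^{-1/2})$ | $\widetilde\Theta(N)$ |

The lower bound in the first row holds even if every global learning rate and momentum coefficient is chosen with full knowledge of $f$. Global statistics, such as those of D-Adaptation, are therefore not enough. Correlations have to be used coordinate by coordinate.

Section 2 discusses earlier work, and Section 3 explains where the exponents come from. Section 4 gives the algorithm and its guarantee, and Section 5 gives the lower bounds. All proofs are in the appendix.

## 2 Related Work

McMahan and Streeter (2010) showed that step sizes built from squared gradients compete with the best preconditioner in hindsight on boxes and ellipsoids. On other sets, their guarantee depends on how well such a shape approximates the set. Cheng et al. (2019) showed that a suitable fixed diagonal preconditioner is minimax optimal in stochastic optimization over sign-symmetric *quadratically convex* sets. These are sets for which $\{u\odot u:u\in K\}$ is convex, where $\odot$ is the entrywise product.

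Separations between linear and nonlinear updates are classical for sparse problems, such as the $\ell_1$ ball (Kivinen et al., 1997; Cheng et al., 2019). There every fixed preconditioner is poor, so those examples say nothing about competing with (1). Our hard sets are quadratically convex. A good preconditioner exists, and the difficulty lies in finding it.

Coordinate-wise parameter-free methods (Orabona and Tommasi, 2017; Cutkosky and Orabona, 2018; Cutkosky and Sarlós, 2019) do use cumulative gradients. Given bounds on the gradient entries, they attain $B/\sqrt n$ up to logarithmic factors, including one in $d$. At this end of the table, our upper bound adds independence of the dimension and the optimal dependence on the range of gradient magnitudes. Sudden growth of gradients is a known obstacle in unconstrained online learning (Cutkosky and Boahen, 2017). Theorem 3 quantifies it for a fixed objective and a known set.

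Our potentials are those of $p$-norm algorithms (Grove et al., 2001), normalized like the cubic potential in the analysis of FlexGrad. The hard objectives follow Nemirovski and Yudin (1983), with bounded queries as in Woodworth and Srebro (2016). They use the limited-independence signs of Alon et al. (1986) and the polynomial designs of Nisan and Wigderson (1994). The proof of Lemma 2 borrows leverage-score reweighting from Cohen et al. (2015).

## 3 Motivation

This section is informal. For $q\ge2$, consider the update

$$x_j=-\gamma_js_j,\qquad\gamma_j=\frac{D_j|s_j|^{q-2}}{v_j^{(q-1)/2}}.$$

It is dual-averaging AdaGrad for $q=2$ and FlexGrad for $q=3$. Up to factors depending on $q$, its regret against $u_j$ is

$$\sqrt{v_j}\,\Big(D_j+|u_j|\,(|u_j|/D_j)^{1/(q-1)}\Big).$$

A larger $q$ makes it cheaper to underestimate $|u_j|$.

Take a group of coordinates with identical gradient magnitudes, in which a hidden fraction $1/b$ has $u_j=1$ and the rest have $u_j=0$. A common scale $D$ costs $bD+D^{-1/(q-1)}\gtrsim b^{1/q}$ times as much as the correct scales. Solving the group thus takes about $b^{2/q}$ steps instead of $O(1)$.

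One group gives no separation, because the maximum over $K$ in (1) makes the benchmark pay for the same uncertainty. We therefore chain $b$ groups, so that the *location* of each group encodes the answers to the earlier ones. In hindsight, $K$ then excludes almost all wrong answers, and $N\approx b$. An adaptive method must solve each group before it sees the next, which takes $b^{1+2/q}$ steps in total.

## 4 Convergence Theory

Let $Q=\{D\ge0:\ D\odot D\in\operatorname{conv}\{u\odot u:u\in K\}\}$. For $w\in[0,\infty)^d$, put

$$\Phi(w)=\max_{D\in Q}\sum_jD_j\sqrt{w_j},$$

and fix a maximizer $\bar D(w)$. This is a concave maximization in $D\odot D$. With $v_k=\sum_{i<k}g_i\odot g_i$, Cauchy–Schwarz gives

$$\Phi(v_n)\le\inf_h\ \max_{u\in K}\|u\|_h\Big(\sum_{k<n}\|g_k\|_{1/h}^2\Big)^{1/2}\le B\sqrt n.$$

Algorithm 1 obtains its scales from $\bar D$. When the accumulator of a coordinate has more than doubled, that coordinate waits at zero until the next refresh and then restarts.

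> **Algorithm 1: Restarted FlexGrad of order $q$**
>
> **Input:** $K$, horizon $n$, order $q\ge2$, range parameter $\rho\ge1$.
>
> Set $\kappa=n^{1/(q+2)}$, $m=\lceil\kappa^2\rceil$, $A=2q\sqrt\rho$, $\theta=\kappa/A^{q-1}$, and $x_0=s=v=w=D=0$.
>
> **For** $k=0,\dots,n-1$:
>
> 1. Receive $g_k\in\partial f(x_k)$. Set $s\leftarrow s+g_k$ and $v\leftarrow v+g_k\odot g_k$.
> 2. If $m$ divides $k+1$, *refresh*. Let $I$ consist of the coordinates that have $v_j>2w_j$ and have received at least $\rho$ nonzero entries. Set $w_j\leftarrow v_j$ and $s_j\leftarrow0$ for all $j\in I$. Then set $D_j\leftarrow\theta\bar D_j(w)$ for all $j\in I$.
> 3. Set $\gamma_j=D_j|s_j|^{q-2}/v_j^{(q-1)/2}$ if $0<v_j\le2w_j$, and $\gamma_j=0$ otherwise.
> 4. Set $x_{k+1}=-\gamma\odot s$.
>
> **Return** $\hat x_n=\frac1n\sum_{k<n}x_k$.

The analysis needs one condition on the gradients:

$$g_{k,j}^2\le\rho\,v_{k,j}\quad\text{whenever at least }\rho\text{ of }g_{0,j},\dots,g_{k-1,j}\text{ are nonzero}.\tag{2}$$

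It holds if the coordinate-wise irregularity factor $\rho_n$ of Barros et al. is at most $\rho$. It also holds if the oracle has *dynamic range* $\rho$, meaning that any two nonzero magnitudes it returns in the same coordinate are within a factor $\rho$. In that case each earlier nonzero entry contributes at least $g_{k,j}^2/\rho^2$ to $v_{k,j}$. Entries in $\{-1,0,1\}$, which arise for the hinge loss with binary features, have dynamic range $1$.

**Theorem 1.** *Under (2), Algorithm 1 satisfies, for every $u\in K$,*

$$\sum_{k<n}\langle g_k,x_k-u\rangle\le56\,q\sqrt\rho\;n^{1/(q+2)}\,\Phi(v_n).$$

*If $K$ contains a minimizer of $f$, then*

$$f(\hat x_n)-f_*\le56\,q\sqrt\rho\;B\,n^{-q/(2q+4)}.$$

The first inequality holds for arbitrary vectors $g_k$ satisfying (2), so it is also an online regret bound. Neither bound involves $d$. The choice $q=2+\ln n$ gives error at most $153(2+\ln n)B\sqrt{\rho/n}$.

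The proof rests on the following estimate for one coordinate between two restarts.

**Lemma 1.** *Let $w,D>0$, $s_0=0$, $v_0=w$, and for real numbers $g_k$ let*

$$s_{k+1}=s_k+g_k,\qquad v_{k+1}=v_k+g_k^2,\qquad x_k=-D|s_k|^{q-2}s_k/v_k^{(q-1)/2}.$$

*If $v_\tau\le2w$ and $g_\tau^2\le\rho v_\tau$, then for every $u\in\mathbb R$,*

$$\sum_{k=0}^\tau g_kx_k-us_\tau\le\sqrt w\,\Big(\tfrac12A^qD+6|u|\,(|u|/D)^{1/(q-1)}\Big).$$

## 5 Lower Bounds

We classify methods by how many gradients they can multiply together within a coordinate. Let $\operatorname{rad}(K)=\max_{u\in K}\|u\|_2$.

**Definition 1.** Let $p,\beta\ge1$ be integers. A method of *degree $p$ and budget $\beta$* knows $K$ and $n$, starts at $x_0=0$, and keeps an initially empty list $\mathcal P\subset\mathbb R^d$ of diagonal preconditioners. After receiving $g_k$, it does the following.

1. It receives $\beta$ bits of advice, which may depend arbitrarily on $f$ and on the run.
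2. It appends at most $\beta$ vectors to $\mathcal P$. These are functions of its random seed, the advice so far, and the entrywise magnitudes $|g_0|,\dots,|g_k|$.
3. It moves to a point with $\|x_{k+1}\|_2\le\beta\operatorname{rad}(K)$ and
$$x_{k+1}\in\operatorname{span}\{P\odot g_{i_1}\odot\cdots\odot g_{i_a}:\ P\in\mathcal P,\ 0\le a\le p,\ i_1,\dots,i_a\le k\}.\tag{3}$$
The coefficients in (3) may depend arbitrarily on $f$.

The output is $x_n$.

Subject to the bound on the iterates, degree one includes:

- AdaGrad, RMSProp and Adam (Kingma and Ba, 2015), with any schedule, momentum, decoupled weight decay or averaging.
- Every method that stays in the span of its gradients, such as global FlexGrad, Polyak steps and full-matrix AdaGrad.
- The diagonal versions of D-Adaptation and Prodigy (Defazio and Mishchenko, 2023; Mishchenko and Defazio, 2024), with their global estimates held in finite precision and supplied as advice.

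Step sizes that use products of $2\ell-2$ gradients give degree $2\ell-1$. For example, the hypergradient rule $\gamma_j\leftarrow\gamma_j+\eta g_{k,j}g_{k-1,j}$ has degree three.

**Theorem 2.** *Let $p,n,\beta\ge1$ and $\ell=\lceil p/2\rceil$. There is an intersection $K$ of centered axis-aligned ellipsoids, and a distribution over convex piecewise-linear objectives, with the following properties. Each objective has a minimizer in $K$ and an oracle with entries in $\{-1,0,1\}$. For every method of degree $p$ and budget $\beta$, with probability at least $3/4$,*

$$f(x_n)-f_*\ge\frac{B}{17\cdot2^\ell}\;n^{-\ell/(2\ell+2)}.$$

*For fixed $p$, the dimension is polynomial in $n$ and $\beta$.*

Such a set $K$ is sign-symmetric and quadratically convex. Together with Theorem 1, this determines the rate at every degree.

**Corollary 1.** *Fix $p$, let $\ell=\lceil p/2\rceil$, and let $\beta\ge n^{2\ell}$. Consider all dimensions, all compact $K$, and all convex Lipschitz objectives with a minimizer in $K$ and oracle entries in $\{-1,0,1\}$. The optimal worst-case expected error of methods of degree $p$ and budget $\beta$ is $\Theta_p(Bn^{-\ell/(2\ell+2)})$. Algorithm 1 with $q=2\ell$ attains it.*

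The main difficulty in Theorem 2 is that the coefficients in (3) are unrestricted, so a bounded iterate can result from enormous cancellations. The next lemma handles this with a constant that does not depend on the number of summands.

**Lemma 2.** *Let $Y_1,\dots,Y_W$ be independent mean-zero random vectors in $\mathbb R^J$, each a function of a uniform variable on $b$ points. For $L>0$, with probability at least $1-4e^{-L}$, every $c\in\mathbb R^J$ satisfies*

$$\Big|\sum_a\langle c,Y_a\rangle\Big|\le9bJ\sqrt L\,\Big(\sum_a\langle c,Y_a\rangle^2\Big)^{1/2}.$$

The separation does not depend on our modifications of FlexGrad, and it is not removed by the usual projection step.

**Proposition 1.** *Take $p=1$ in Theorem 2.*

*(i) On the hard objectives, there is an accuracy that every method of degree one and budget $\beta$ misses after $n$ steps with probability at least $3/4$. The unmodified coordinate-wise FlexGrad of Barros et al., with unit weights and a suitable common scale, reaches it in $O(n^{5/6})$ steps.*

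*(ii) If exponential dimension is allowed, the lower bound also holds for AdaGrad and Adam with projection onto $K$ in their own positive diagonal metrics.*

Our last result shows that the factor $\sqrt\rho$ in Theorem 1 is necessary, whatever the form of the method.

**Theorem 3.** *Let $n,\beta\ge1$ be integers and $1\le\rho\le\sqrt n$. In dimension polynomial in $n$ and $\beta$, there is an intersection $K$ of centered axis-aligned ellipsoids, and a distribution over convex piecewise-linear objectives with a minimizer in $K$ and dynamic range $\rho$, such that the following holds. Take any randomized method that makes $n$ value and subgradient queries, and whose queries and output $x_n$ have Euclidean norm at most $\beta\operatorname{rad}(K)$. With probability at least $3/4$,*

$$f(x_n)-f_*\ge\frac B{76}\sqrt{\frac\rho n}.$$

## 6 Conclusion

For the methods of Definition 1, on objectives with subgradient entries in $\{-1,0,1\}$, ignoring coordinate-wise correlations squares the worst-case number of iterations. Higher-order correlations lower the exponent in steps that we determine exactly, and FlexGrad-type step sizes attain every step.

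These are worst-case results. The hard sets are artificial, and there is no such gap on boxes or ellipsoids. Algorithm 1 solves a concave problem at each refresh, which may be expensive for a general $K$. Definition 1 excludes Kronecker preconditioners and non-polynomial entrywise maps, such as taking the sign of the momentum. A factor $\log n$ remains between Theorems 1 and 3. We make no claims about nonconvex objectives or empirical performance.

## A Appendix

### A.1 Upper bound

We first record two properties of the scales. Coordinates on which $K$ vanishes have $x_{k,j}=u_j=0$ throughout, so we discard them.

**Lemma 3.** *Let $D=\bar D(w)$. Then $D_j>0$ whenever $w_j>0$. With sums over these coordinates:*

*(i) $\sum_j\sqrt{w_j}\,u_j^2/D_j\le\Phi(w)$ for all $u\in K\cup Q$.*

*(ii) If $0\le w'\le w$, then $\sum_jD_j(w_j-w_j')/\sqrt{w_j}\le2(\Phi(w)-\Phi(w'))$.*

*Proof.* On $[0,1]$, the function $t\mapsto\sum_j\sqrt{w_j}\,((1-t)D_j^2+tu_j^2)^{1/2}$ is maximized at $0$. If $D_j=0<w_j$, choosing $u_j\ne0$ would make its right derivative infinite. Hence $D_j>0$, and nonpositivity of the derivative is (i).

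For (ii), let $D'=\bar D(w')$ and use

$$2D_j'\sqrt{w_j'}\le\sqrt{w_j}\,(D_j')^2/D_j+D_jw_j'/\sqrt{w_j}.$$

Summing and applying (i) gives $2\Phi(w')\le\Phi(w)+\sum_jD_jw_j'/\sqrt{w_j}$. Since $\Phi(w)=\sum_jD_jw_j/\sqrt{w_j}$, this is (ii). ∎

*Proof of Lemma 1.* Let $\Psi_k=|s_k|^q/(q\,v_k^{(q-1)/2})$. We claim that

$$g_kx_k+D(\Psi_{k+1}-\Psi_k)\le\tfrac12(2q)^{q-1}D\,\frac{g_k^2}{\sqrt{v_k}}\qquad\text{whenever }g_k^2\le v_k.\tag{4}$$

Put $z=s_k/\sqrt{v_k}$, $\zeta=g_k/\sqrt{v_k}$ and $y=|z+\zeta|$. The left side of (4), divided by $D\sqrt{v_k}$, equals

$$\frac{y^q}{q(1+\zeta^2)^{(q-1)/2}}-\frac{|z|^q}q-|z|^{q-2}z\zeta.$$

For $|\zeta|\le1$ we have $(1+\zeta^2)^{-(q-1)/2}\le(1+\zeta^2)^{-1/2}\le1-\zeta^2/4$. By Taylor's theorem, the expression is therefore at most

$$\zeta^2\Big[\frac q2(y+1)^{q-2}-\frac{y^q}{4q}\Big].$$

If $y\ge2q$, then $(y+1)^{q-2}\le\sqrt e\,y^{q-2}$ and the bracket is negative. Otherwise the bracket is at most $\frac q2\sqrt e\,(2q)^{q-2}\le\frac12(2q)^{q-1}$. This proves (4).

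Since $\sum_{k<\tau}g_k^2\le w$, inequality (4) applies for every $k<\tau$. Summing gives

$$\sum_{k<\tau}g_kx_k\le-D\Psi_\tau+\tfrac12(2q)^{q-1}D\sqrt w.$$

Now let $z=|s_\tau|/\sqrt{v_\tau}$. Then

$$\frac{g_\tau x_\tau-us_\tau-D\Psi_\tau}{\sqrt{v_\tau}}\le\Big[|u|z-\frac{Dz^q}{2q}\Big]+D\Big[\sqrt\rho\,z^{q-1}-\frac{z^q}{2q}\Big].$$

The first bracket is positive only if $z^{q-1}\le2q|u|/D$. Since $2q\le4^{q-1}$, it is at most $4|u|(|u|/D)^{1/(q-1)}$. The second bracket is positive only if $z\le A$, so it is at most $\sqrt\rho\,A^{q-1}$. To finish, use $v_\tau\le2w$, $4\sqrt2\le6$ and $(\frac12+\sqrt2)\sqrt\rho\le A/2$. ∎

*Proof of Theorem 1.* Write $\Phi=\Phi(v_n)$, and note that $\sum_j|u_j|\sqrt{v_{n,j}}\le\Phi$.

A *run* of coordinate $j$ begins when $j$ is restarted. It ends with the first step that makes $v_j>2w_j$, or at the horizon. Outside its runs, $x_{k,j}=0$. For a run $R$, let $w_R$ and $\theta\bar D_R$ be the values set at its start, and let $u_R=u_j$. We have

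$$\sum_R\bar D_R\sqrt{w_R}\le4\Phi,\qquad\sum_R\frac{u_R^2\sqrt{w_R}}{\bar D_R}\le\kappa^q\Phi,\qquad\sum_R|u_R|\sqrt{w_R}\le4\Phi.\tag{5}$$

The first bound follows by telescoping Lemma 3(ii), because a restarted coordinate has $w_j-w_j'\ge w_j/2$. The second follows from Lemma 3(i), because there are at most $n/m\le\kappa^q$ refreshes. The third holds because successive values of $w_j$ at least double and $\sum_{i\ge0}2^{-i/2}<4$.

Apply Lemma 1 to each run, taking $g_\tau=0$ if the horizon cuts the run short. Condition (2) supplies the hypothesis on $g_\tau$. With $\alpha=1/(q-1)$, Hölder's inequality and (5) bound the total by

$$2A^q\theta\,\Phi+6\theta^{-\alpha}(4\Phi)^{1-\alpha}(\kappa^q\Phi)^\alpha\le26A\kappa\Phi.$$

The only terms not yet counted are $-g_{k,j}u_j$ at steps where $v_j>2w_j$ after line 1. Divide time into periods at the refreshes, and consider the periods containing such a step for coordinate $j$.

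Those that end before $j$ has received $\rho$ nonzero entries contribute at most $|u_j|\sqrt{\rho v_{n,j}}$ in total. Each other period contributes at most $|u_j|\sqrt{mv_j}$, where $v_j$ is the value at its end. Such a period ends with a restart of $j$ or at the horizon, so these values at least double. The remaining terms therefore sum to at most $(\sqrt\rho+4\sqrt m)\Phi$.

Since $m\le2\kappa^2$, we have $26A\kappa+\sqrt\rho+4\sqrt m\le56q\sqrt\rho\,\kappa$. This proves the first claim. Convexity and $\Phi\le B\sqrt n$ give the second. ∎

### A.2 The self-normalized estimate

We use Theorem 3.5 of Pinelis (1994) in the following form. If $X_a$ are independent mean-zero vectors in a Hilbert space and $\|X_a\|\le c_a$, then

$$\Pr\Big(\Big\|\sum_aX_a\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_ac_a^2}\Big).$$

*Proof of Lemma 2.* Let $V=\sum_aY_aY_a^\top$ and $\Sigma_a=\mathbb EY_aY_a^\top$. There are finitely many outcomes, so some $\eta>0$ lies below every nonzero eigenvalue of every possible $V$. Projecting $c$ onto the range of $V$ changes neither side of the claim. It thus suffices to treat vectors with $\eta\|c\|_2^2\le c^\top Vc$.

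Set $\epsilon=1/(32b^2JL)$. Brouwer's theorem, applied on $\{\Sigma:\eta I\preceq\Sigma\preceq\eta I+\sum_a\Sigma_a\}$, gives a deterministic matrix with

$$\Sigma=\eta I+\sum_a\mu_a\Sigma_a,\qquad\mu_a=\frac{\epsilon}{\max\{\epsilon,\operatorname{tr}(\Sigma^{-1}\Sigma_a)\}}.$$

Let $\lambda_a=\mu_a\operatorname{tr}(\Sigma^{-1}\Sigma_a)$. Then $\sum_a\lambda_a\le J$ and $\lambda_a\le\epsilon$, with $\lambda_a=\epsilon$ on $E=\{a:\mu_a<1\}$. Hence $|E|\le J/\epsilon$.

Because $Y_aY_a^\top\preceq b\Sigma_a$, the vectors $U_a=\sqrt{\mu_a}\,\Sigma^{-1/2}Y_a$ satisfy $\|U_a\|_2^2\le b\lambda_a$. Also $\sum_a(2b\lambda_a)^2\le1/(8L)$. Two applications of Pinelis's inequality show that, with probability at least $1-4e^{-L}$,

$$\Big\|\sum_a\big(U_aU_a^\top-\mathbb EU_aU_a^\top\big)\Big\|_F\le\frac12,\qquad\Big\|\sum_{a\notin E}U_a\Big\|_2\le\sqrt{2bJL}.$$

The first inequality gives $\Sigma\preceq2(\eta I+V)$, so $c^\top\Sigma c\le4c^\top Vc$. Applying Cauchy–Schwarz on $E$ and the second inequality outside $E$, we obtain

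$$\Big|\sum_a\langle c,Y_a\rangle\Big|\le\big(\sqrt{J/\epsilon}+2\sqrt{2bJL}\big)\sqrt{c^\top Vc}\le9bJ\sqrt L\,\sqrt{c^\top Vc}.\qquad∎$$

### A.3 The hard objectives

Both lower bounds use one construction. Its data are a set $\Omega$ of $b$ labels, a nonempty subset $\Omega_*$, functions $\psi_1,\dots,\psi_M:\Omega\to\mathbb R$ equal to $-1$ on $\Omega_*$, and integers $r\ge1$ and $W\ge32rb^2$. Choose a prime $Z\in[r^2W,2r^2W]$ and put

$$T=rM,\qquad\Gamma=ZW|\Omega_*|/b,\qquad\delta=\Gamma/(8T).$$

**Supports.** Coordinates are triples $(i,c,a)\in[r]\times\mathbb F_Z^2\times[W]$, so $d=rZ^2W$. We call $i$ the *level*. Draw independent uniform labels $\omega_{i,a}\in\Omega$, and regard $\Omega$ as a subset of $\mathbb F_Z$. Let $C_i\subset\mathbb F_Z^2$ be the graph of the polynomial whose coefficients are the labels of the levels below $i$. Its degree is less than $rW\le Z/r$, which gives:

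> **(C)** The set $C_i$ has size $Z$ and depends only on the labels below level $i$. Two different choices of those labels give sets with at most $Z/r$ common points.

Let $S_i=\{i\}\times C_i\times[W]$. A coordinate $(i,c,a)\in S_i$ is *heavy* if $\omega_{i,a}\in\Omega_*$, and *light* otherwise. Let $u^\omega$ be the indicator vector of all heavy coordinates.

Call $\omega$ *balanced* if every label occurs between $W/(2b)$ and $2W/b$ times at every level. By Chebyshev's inequality, this fails with probability at most $4rb^2/W\le1/8$. For balanced $\omega$, each level has between $\Gamma/2$ and $2\Gamma$ heavy coordinates.

The hard distribution is the law of $\omega$ conditioned on being balanced. An event of unconditional probability at most $1/8$ has probability at most $1/7$ under it.

**Objective.** For $t=(i-1)M+\nu$ with $\nu\in[M]$, let $\xi_t$ equal $\psi_\nu(\omega_{i,a})$ at $(i,c,a)\in S_i$, and zero elsewhere. Define

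$$f(x)=\max\Big\{-\frac\Gamma2,\ \max_{t\le T}\big(\langle\xi_t,x\rangle-t\delta\big)\Big\}.$$

The oracle returns the first $\xi_t$ whose piece attains $f(x)$, or $0$ if there is none.

**Domain.** For $1\le i\le r+1$, let $h^{\omega,i}$ equal $1+r$ on $S_i$ and on the light coordinates below level $i$, and $1$ elsewhere. Here $S_{r+1}=\emptyset$. Set

$$K=\{x:\ \|x\|_{h^{\omega,i}}^2\le6r\Gamma\ \text{ for all }\omega\text{ and }i\}.$$

This set does not depend on the labels drawn, and $\operatorname{rad}(K)^2\le6r\Gamma$.

**Lemma 4.** *Let $\omega$ be balanced.*

*(i) The point $u^\omega$ lies in $K$ and minimizes $f$. With $h=h^{\omega,r+1}$, we have $B^2\le6r\Gamma\max_t\|\xi_t\|_{1/h}^2$.*

*(ii) Suppose $k<T$ and $|\langle\xi_t,x\rangle|<\delta/2$ for all $t>k$. Then only the pieces $1,\dots,k+1$ can attain $f(x)$, and $f(x)-f_*\ge\Gamma/4$.*

*Proof.* (i) Every $t$ has $\langle\xi_t,u^\omega\rangle\le-\Gamma/2$, so $f(u^\omega)=f_*=-\Gamma/2$.

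Fix $\omega'$ and $i$. We count the heavy coordinates of $\omega$ on which $h^{\omega',i}=1+r$. Let $i'$ be the first level where the labels differ, or $i$ if they agree below $i$. Levels below $i'$ contribute nothing, and level $i'$ contributes at most $2\Gamma$. By (C), each later level contributes at most $2\Gamma/r$. Thus

$$\|u^\omega\|_{h^{\omega',i}}^2\le2r\Gamma+r\cdot4\Gamma=6r\Gamma.$$

The bound on $B$ follows from (1), since all subgradients lie in $\operatorname{conv}\{0,\xi_1,\dots,\xi_T\}$.

(ii) Piece $k+1$ is strictly above $-(k+\frac32)\delta$, and every later piece is strictly below this number. Moreover $(k+\frac32)\delta\le\Gamma/4$. ∎

For a piece $t=(i-1)M+\nu$ and a point with $\|x\|_2\le\beta\operatorname{rad}(K)$, write $y_a=\sum_{c\in C_i}x_{(i,c,a)}$. Then

$$\langle\xi_t,x\rangle=\sum_a\psi_\nu(\omega_{i,a})\,y_a,\qquad\|y\|_2^2\le6r\beta^2Z\Gamma.\tag{6}$$

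### A.4 Methods of bounded degree

*Proof of Theorem 2.* **Labels.** Let $M+1$ be the least power of two with $(M+1)^{\ell+1}>n$. Let $\Omega=\mathbb F_2\times\mathbb F_{M+1}^\ell$, viewed as a binary vector space with a fixed basis, and let $\Omega_*=\{0\}$. Take $r=b=2(M+1)^\ell$. Then

$$T>n,\qquad b\le2^{\ell+1}n^{\ell/(\ell+1)}.$$

List the nonzero field elements as $\alpha_1,\dots,\alpha_M$, and define

$$c_\nu=(1,\alpha_\nu,\alpha_\nu^3,\dots,\alpha_\nu^{2\ell-1}),\qquad\psi_\nu(\omega)=-(-1)^{c_\nu\cdot\omega}.$$

No nonempty set of at most $2\ell+1$ vectors $c_\nu$ sums to zero. Indeed, the first entry would force its size to be even, hence at most $2\ell$. Squaring would then show that the power sums of orders $1,\dots,2\ell$ all vanish, contradicting the Vandermonde determinant. Since $p\le2\ell$, it follows that

$$\mathbb E[\psi_\nu\psi_{\nu_1}\cdots\psi_{\nu_a}]=0\qquad\text{if }0\le a\le p\text{ and }\nu_1,\dots,\nu_a<\nu.\tag{7}$$

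**Parameters.** Put

$$J=\beta n(n+1)^p,\quad\mathcal N=(n+1)T(T2^\beta)^n,\quad L=\ln(32\mathcal N),\quad W=\lceil(400b^2TJ\beta)^2L\rceil.$$

For fixed $p$, the resulting dimension is polynomial in $n$ and $\beta$.

**A fixed transcript.** Fix the random seed. A *transcript* of length $k\le n$ consists of $k$ piece indices from $\{1,\dots,k\}$ and $k$ advice strings. Together with $\omega$, it determines the list $\mathcal P$ and the space (3), which has at most $J$ generators. If the rule for the list is undefined on a transcript, take the list to be empty.

Fix a transcript and a piece $t=(i-1)M+\nu>k$. Condition on the labels below level $i$. Every gradient magnitude in the transcript is the indicator of some $S_{i'}$ with $i'\le i$. By (C), both $\mathcal P$ and $C_i$ are now fixed, while the labels of level $i$ remain independent and uniform.

On $S_i$, a generator vanishes unless all its gradient factors come from level $i$. So its value of $y_a$ is a fixed number times a product of at most $p$ factors $\psi_{\nu'}(\omega_{i,a})$ with $\nu'<\nu$. Collect these values over the generators into a vector $X_a\in\mathbb R^J$, and set $Y_a=\psi_\nu(\omega_{i,a})X_a$. These vectors are independent, and they have mean zero by (7).

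If $x$ has coefficient vector $c$, then $\langle c,Y_a\rangle=\psi_\nu(\omega_{i,a})y_a$. By Lemma 2 and (6), with probability at least $1-4e^{-L}$, every $x$ in the span with $\|x\|_2\le\beta\operatorname{rad}(K)$ satisfies

$$|\langle\xi_t,x\rangle|\le9bJ\sqrt L\cdot\sqrt6\,\beta Z\sqrt W<\frac{ZW}{16bT}=\frac\delta2.\tag{8}$$

**The actual run.** There are at most $\mathcal N$ pairs of a transcript and a piece. Hence (8) holds for all of them, except with probability $1/8$. Under the hard distribution it holds with probability at least $6/7$.

On this event, induction with Lemma 4(ii) shows that $g_k\in\{\xi_1,\dots,\xi_{k+1}\}$ for all $k<n$, and that $f(x_n)-f_*\ge\Gamma/4$.

Finally, $\|\xi_t\|_{1/h}^2\le2\Gamma+ZW/b=3\Gamma$. Lemma 4(i) gives $B\le\sqrt{18b}\,\Gamma$. The error is thus at least $B/(17\sqrt b)$, and the bound on $b$ completes the proof. ∎

*Proof of Corollary 1.* By Theorems 1 and 2, it remains to check that Algorithm 1 with $q=2\ell$ and $\rho=1$ has degree $2\ell-1\le p$ and budget $n^q$.

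Its restart times and scales depend only on gradient magnitudes. Group the coordinates by their last restart time. Then $x_{k+1}$ is a sum of at most $n$ vectors of the form $P\odot(g_i+\dots+g_k)^{\odot(q-1)}$, with $P$ determined by magnitudes.

For the norm, $|s_j|\le\sqrt{nv_j}$, and each refresh uses a vector $\bar D$ of norm at most $\operatorname{rad}(K)$. Hence $\|x_k\|_2\le\theta n^{q/2}\operatorname{rad}(K)\le n^q\operatorname{rad}(K)$. The average $\hat x_n$ is an admissible final point. ∎

*Proof of Proposition 1.* (i) Let $D$ be the common scale. After the first nonzero entry in a coordinate, $\Psi=1/3$, and (4) with $q=3$ applies at every later step. Summing it, and using $|u||s|-D|s|^3/(3v)\le|u|^{3/2}\sqrt{v/D}$, bounds the regret after $n'$ steps by

$$\sum_j\sqrt{v_{n',j}}\,\big(37D+|u_j|^{3/2}D^{-1/2}\big).$$

Each level has $b\Gamma$ coordinates in its support, of which at most $2\Gamma$ are heavy. If $n_i$ gradients come from level $i$, then $\sum_i\sqrt{n_i}\le\sqrt{bn'}$. With $D=b^{-2/3}$, the averaged iterate therefore has error at most $39\Gamma b^{5/6}/\sqrt{n'}$. Since $b\le4\sqrt n$, this falls below $\Gamma/5$ for some $n'=O(n^{5/6})$. The proof of Theorem 2 shows that degree-one methods have error at least $\Gamma/4$ with probability at least $3/4$.

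(ii) Replace $\mathbb F_Z^2$ by the set of all lists of earlier labels. Let $C_i$ be the singleton containing the actual list, and set $Z=1$. Property (C) still holds, so the proof of Theorem 2 is unchanged. We show that the projected methods have degree one on these objectives.

Let $i$ be the deepest level seen, and let $y$ be supported on $S=S_1\cup\dots\cup S_i$. Its projection in a diagonal metric is also supported on $S$, since $K$ is closed under zeroing coordinates. On $S$, every $h^{\omega',i'}$ is entrywise at most $h^{\omega,l}$, where $l$ is the minimum of $i$, $i'$ and the first level at which the labels differ. By the KKT conditions, the projection in the metric $H$ is, entrywise,

$$x=\frac{H}{H+\sum_{l\le i}\lambda_lh^{\omega,l}}\odot y\qquad\text{for some }\lambda_l\ge0.$$

For AdaGrad and Adam, $H$ is constant on each $S_l$. The multiplier is therefore constant on $S_i$, and on the heavy and light parts of each earlier level.

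The observed support $S_i$ determines the earlier labels. So $\mathcal P$ may contain the all-ones vector and the indicator of the heavy coordinates below level $i$. Each gradient lives on a single level. Hence the span of the products of these vectors with the gradients is preserved by both preconditioning and projection. The projected methods thus have degree one and budget two. ∎

### A.5 Arbitrary first-order methods

*Proof of Theorem 3.* Let $M=\lfloor(\rho+1)/2\rfloor$ and $r=\lfloor n/M\rfloor+1$. Then $\rho/3\le M\le\sqrt n$, so $M\le r\le6n/\rho$ and $T>n$. Use the construction of Section A.3 with

$$\Omega=[2M],\qquad\Omega_*=\{M+1,\dots,2M\},\qquad W=10^5M^2r\beta^2T^4,$$

$$\psi_\nu(\omega)=(2M-\nu)\mathbf 1[\omega=\nu]-\mathbf 1[\omega>\nu].$$

Here $\Gamma=ZW/2$. All nonzero magnitudes lie in $[1,2M-1]$, so the dynamic range is at most $\rho$.

For balanced $\omega$, the positive entries of $\xi_t$ occupy at most $ZW/M$ coordinates, all of them light. Therefore

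$$\|\xi_t\|_{1/h}^2\le ZW+\frac{ZW}M\cdot\frac{4M^2}r\le10\Gamma,\qquad B\le\sqrt{60r}\,\Gamma.$$

Fix the random seed, and simulate the method by answering query $k$ with the maximum of pieces $1,\dots,k+1$ only. Replace any undefined or inadmissible simulated point by $0$. The simulated point $\tilde x_k$ is a function of $\xi_1,\dots,\xi_k$.

Fix $t=(i-1)M+\nu>k$. Condition on the labels below level $i$ and on $\min\{\omega_{i,a},\nu\}$ for every $a$. This determines $\tilde x_k$ and $C_i$. The variables $\psi_\nu(\omega_{i,a})$ remain independent, have mean zero, and are bounded by $2M$. By (6) and Chebyshev's inequality,

$$\Pr\big(|\langle\xi_t,\tilde x_k\rangle|\ge\delta/2\big)\le\frac{4M^2\cdot6r\beta^2Z\Gamma}{\delta^2/4}=\frac{12288\,M^2r\beta^2T^2}W.$$

There are at most $T^2$ pairs $(k,t)$, so the total failure probability is at most $1/8$. Under the hard distribution, no failure occurs with probability at least $6/7$. In that case, Lemma 4(ii) shows by induction that the simulated and actual runs coincide. It also gives

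$$f(x_n)-f_*\ge\frac\Gamma4\ge\frac B{4\sqrt{60r}}\ge\frac B{76}\sqrt{\frac\rho n}.\qquad∎$$
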